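# OVERFITTED EXPONENTIAL SUMS, VARIABLE PROJECTION, AND TWO THRESHOLDS FOR THE GAUSS-NEWTON ALGORITHM

Claude

*Autonomous unpublished manuscript*

**Abstract.** A fixed sum of $p$ decaying exponentials is observed with independent normal errors at $n$ equispaced points of the unit interval. It is fitted by least squares using $p+k$ exponentials with arbitrary real amplitudes and positive rates, where $k=(\log n)^{\gamma+o(1)}$ and $0\le\gamma<1$. The parameter vector is then inconsistent, so the usual large data set analysis does not apply. It is shown that, with probability tending to one, a least squares solution exists if $\gamma<1/2$ and does not exist if $\gamma>1/2$. In the first case the local convergence multiplier of the full-step Gauss-Newton algorithm, and of both its variable projection forms, tends in probability to $2\sqrt{\gamma/(1-\gamma)}$. The asymptotically second order rate therefore survives any bounded amount of overfitting, while for $1/5<\gamma<1/2$ the solution exists but is unstable. For every $\gamma<1$, the $p$ slowest terms of the best fit from the closure of the family estimate the signal parameters as efficiently as if $p$ were known. Exact limit laws are given for fixed $k$.

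**Key words.** nonlinear least squares, exponential fitting, variable projection, Kaufman's modification, rate of convergence, overfitting, existence of estimates, large data sets

**AMS subject classifications.** 62J02, 65K10, 41A30, 60G70

## 1. Introduction.

The local speed of a Gauss-Newton iteration is measured by its *multiplier* $\varpi$, the spectral radius of the derivative of the full-step iteration map at the solution. The solution is attractive if $\varpi<1$ and unstable if $\varpi>1$. Osborne [16] showed that $\varpi\to0$ in a correctly specified separable regression as the data set grows. His result covers three algorithms: Gauss-Newton on the full problem, Gauss-Newton on the variable projection functional of Golub and Pereyra [8] (the RGN algorithm), and Kaufman's modification [11].

That argument depends on consistency of the estimate. The discussion in [16] points to two difficulties which lie beyond it. The number of terms in the model may be unknown, and the approximating family may fail to be closed, leaving the iteration with no solution to find. Here the two are treated together for exponential fitting.

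The data are

$$y_i=\bar f(i/n)+\sigma\varepsilon_i,\quad i=0,\dots,n-1,\qquad \bar f(t)=\sum_{j=1}^p\bar\alpha_je^{-\bar\beta_jt},\tag{1.1}$$

where the $\varepsilon_i$ are independent standard normal variables. The order $p\ge0$, the noise level $\sigma>0$, the nonzero amplitudes $\bar\alpha_j$ and the rates $0<\bar\beta_1<\dots<\bar\beta_p$ do not depend on $n$. Let $\Phi(\beta)$ have columns $\phi(\beta_j)=(e^{-\beta_ji/n})_{0\le i<n}$. The estimation problem is

$$S_m=\inf\left\{\|y-\Phi(\beta)\alpha\|^2:\ \alpha\in\mathbb R^m,\ \beta\in(0,\infty)^m\right\}.\tag{1.2}$$

A *solution* is a point at which the infimum is attained. It is assumed throughout that

$$m=p+k,\qquad k=k_n\ge1,\qquad \frac{\log k}{\log\log n}\to\gamma\in[0,1).\tag{1.3}$$

A fixed number of surplus terms corresponds to $\gamma=0$. An event holds *with high probability* (w.h.p.) if its probability tends to one as $n\to\infty$. Under (1.1)–(1.3) the following results are proved.

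1. *Existence.* W.h.p., (1.2) has a solution if $\gamma<1/2$ and has none if $\gamma>1/2$ (Theorems 3.4 and 5.2).
2. *Rate of convergence.* If $\gamma<1/2$, the three algorithms have a common multiplier, and
$$\varpi\to2\sqrt{\frac{\gamma}{1-\gamma}}\quad\text{in probability}$$
(Theorem 4.3). The limit is zero at $\gamma=0$ and passes through one at $\gamma=1/5$.
3. *Estimation.* For every $\gamma<1$, the $k$ surplus rates in the best fit from the closure of the family tend to infinity. The remaining $p$ terms have the same limiting normal distribution as the estimate which uses the correct order (Theorem 3.4).
4. *Limit laws.* For fixed $k$, the multiplier has exact order $(\log\log n)^{-1/2}$. Its limit distribution is found, together with those of the surplus rates and of $S_p-S_m$ (Theorem A.2).

The closure of the exponential sums is described in [4], and examples of nonuniqueness and sensitivity are given in [18]. Deterministic rates for the three algorithms are derived in [17]. Recent analyses of variable projection [10], [15] describe a basin near the parameters of a correctly specified model.

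The idea that one surplus component can escape to infinity and fit noise goes back to Hartigan [9]. The resulting $\log\log n$ laws for testing one mixture component against two are developed in [2], [13], [14], and a related divergence for neural networks is studied in [7]. For a fixed number of surplus sinusoids, Kliger and Francos [12] showed that part of the overfitted estimate stays consistent. The present work follows this line of thought. Its additional ingredient is a noise estimate which is uniform in the number of terms and in their coalescence, and this makes it possible to locate the two thresholds.

Section 2 contains that estimate, and Section 3 uses it to describe the best fit. The multiplier is computed in Section 4 and nonexistence is proved in Section 5. The scope of the results is discussed in Section 6. The limit laws for fixed $k$ are derived in the Appendix.

## 2. Noise estimates for large data sets.

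In the proofs the data are scaled so that $\sigma=1$, and $n$ is taken sufficiently large. The sampled signal is also denoted by $\bar f$.

A rate $\beta$ corresponds to the *node* $z=e^{-\beta/n}$. For a multiset $Z$ of $j\le n$ nodes in $[0,1]$, let $V(Z)\subset\mathbb R^n$ consist of the vectors formed by the first $n$ Taylor coefficients of the functions

$$\frac{A(w)}{\prod_{z\in Z}(1-zw)},\qquad \deg A<j.\tag{2.1}$$

Let $\Pi_Z$ be the orthogonal projection onto $V(Z)$. For $Z\subset(-1,1)$, the corresponding space of untruncated sequences in $\ell^2$ is written $\widetilde V(Z)$. Multiplicities are added in forming unions.

The space $V(Z)$ has dimension $j$, increases with $Z$, and depends continuously on the nodes. Partial fractions give $V(Z\cup Z')=V(Z)+V(Z')$ when $Z$ and $Z'$ have no common node. For distinct nodes in $(0,1)$, $V(Z)$ is the range of $\Phi$, while repeated nodes contribute derivatives of its columns. Hence

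$$S_m=\min_{|Z|=m}\|y-\Pi_Zy\|^2 .$$

A minimizing $Z$ is called *optimal*, and $\Pi_Zy$ is called the *best fit*. It is the nearest point to $y$ in the closure of the model family. It is almost surely unique, since the distance to a closed set is differentiable almost everywhere.

**REMARK 2.1.** Almost surely, any solution of (1.2) has distinct rates and nonzero amplitudes. Otherwise $m-1$ terms would attain $S_m$. The residual is almost surely nonzero because $2m<n$, and the vectors $\phi(\beta)$ span $\mathbb R^n$, so one more term would reduce it. The normal equations at a solution therefore say that the residual is orthogonal to $V(Z\cup Z)$.

Put $\rho=e^{-1/n}$ and define the *position* of a node by

$$x(z)=-\log(1-\rho z)\in[0,T],\qquad T=-\log(1-\rho)=\log n+o(1).$$

Thus $1-z\le e^{-x(z)}$ always, and $1-z\ge\frac12e^{-x(z)}$ when $x(z)\le T-1$. The true nodes form a set $\bar Z$ with positions $T-O(1)$. Set

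$$L=\log T,\qquad D=L^2,\qquad h=L^{1/4},\qquad \kappa=1-\gamma .$$

A quantity is *negligible* if it is $O(T^{-a})$ for every fixed $a$. The intervals $[c,c+1)$, $c=0,\dots,\lfloor T\rfloor$, are called *cells*. A *chain* is a multiset of at most $T$ nodes whose consecutive positions differ by at most $D$. Distances between nodes refer to their positions unless otherwise stated.

Two standard Gaussian inequalities are needed [3, Chapters 5 and 13]. Let $\varepsilon$ be centred normal with covariance at most $I$, and let a subset of the unit ball have Euclidean covering numbers $\mathcal N(\delta)$. The supremum of $\langle\varepsilon,u\rangle$ over this set has mean at most $C\int_0^1\sqrt{\log\mathcal N(\delta)}\,d\delta$. It exceeds its mean by $s\ge0$ with probability at most $e^{-s^2/2}$.

**LEMMA 2.2.** *Let $\varepsilon$ be centred normal with covariance at most $I$. For a cell $c$ put*

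$$\Xi_c=\sup\left\{\|\Pi_Z\varepsilon\|-h\sqrt{|Z|}:\ Z\text{ is a chain with a node in cell }c\right\}.$$

*Then $\Pr(\Xi_c>s)\le e^{-s^2/2}$ for all $s\ge0$.*

*Proof.* First fix the number $j_c$ of nodes in each cell, with total $j$. Given $0<\delta\le1$, divide each occupied cell into $\lceil j_c/\delta\rceil$ equal parts. The *type* of a multiset records the number of nodes in each part. For each occupied cell $c$, it also records the sum of all positions less than $c+1$, rounded down to a multiple of $\delta$.

There are at most $(C/\delta)^{j_c}$ choices for the numbers within cell $c$. Given these and the preceding rounded sum, the next rounded sum has at most three possible values. Hence there are at most $(C/\delta)^j$ types.

Let $Z,Z'$ have the same type and ordered positions $x_l,x_l'$. Multiplication modulo $w^n$ by

$$H(w)=\prod_l\frac{1-z_lw}{1-z_l'w}$$

maps $V(Z)$ onto $V(Z')$. For $w=\rho\zeta$ with $|\zeta|\le1$,

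$$\log H=\sum_l\{\Lambda(x_l)-\Lambda(x_l')\},\qquad \Lambda(x)=\log(1-\zeta+\zeta e^{-x}).$$

Write $a=|1-\zeta|$. Then $|1-\zeta+\zeta e^{-x}|\ge\max(e^{-x},a-e^{-x})\ge(a+e^{-x})/3$, and so

$$|\Lambda'(x)|\le1,\qquad |\Lambda''(x)|\le\frac{9ae^{-x}}{(a+e^{-x})^2},\qquad \sum_c\ \sup_{[c,c+1]}|\Lambda''|\le C .$$

Within each cell, $\sum|x_l-x_l'|\le\delta$. Also, the sum $\Delta_c$ of $x_l-x_l'$ over cells $0,\dots,c$ satisfies $|\Delta_c|\le\delta$. With $\Delta_{-1}=0$, summation by parts gives

$$|\log H|\le\Big|\sum_c\Lambda'(c)(\Delta_c-\Delta_{c-1})\Big|+\delta\sum_c\sup_{[c,c+1]}|\Lambda''|\le C\delta .$$

The scaling $u_i\mapsto\rho^iu_i$ changes norms on $\mathbb R^n$ by a factor at most $e$. Multiplication by $H-1$ therefore has norm at most $e\sup_{|w|\le\rho}|H-1|\le C\delta$. Thus every unit vector of $V(Z)$ is within $C\delta$ of $V(Z')$.

Choose one $Z'$ of each type and a $\delta$-net of the unit ball of $V(Z')$. This covers all unit vectors belonging to the given cell numbers by $(C/\delta)^{2j}$ balls of radius $C\delta$. The two Gaussian inequalities yield

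$$\Pr\left(\sup\|\Pi_Z\varepsilon\|>C\sqrt j+s\right)\le e^{-s^2/2},$$

where the supremum is over multisets with these cell numbers.

A chain of $j$ nodes meeting a given cell has at most $j(D+2)^j$ possible lists of cell numbers. Consequently

$$\Pr(\Xi_c>s)\le e^{-s^2/2}\sum_{j\ge1}j(D+2)^je^{-(h-C)^2j/2}.$$

The sum is less than one because $h^2/\log D\to\infty$. □

It follows that w.h.p. every chain satisfies

$$\|\Pi_Z\varepsilon\|\le\sqrt{2L}+1+h\sqrt{|Z|}\le T,\tag{2.2}$$

and every chain containing the node $0$ or the node $1$ satisfies

$$\|\Pi_Z\varepsilon\|\le h+h\sqrt{|Z|}.\tag{2.3}$$

These events are assumed from now on.

**LEMMA 2.3.** *Let $Z,Z'$ each have at most $T$ nodes, with positions at most $x_0$ and at least $x_0+D$ respectively. Then*

$$|\langle u,u'\rangle|\le e^{-D/5}\|u\|\,\|u'\|,\qquad u\in V(Z),\ u'\in V(Z').$$

*Also, if $Z$ has at most $T$ nodes, all with positions at most $T-D$, then truncation from $\widetilde V(Z)$ to $V(Z)$ has negligible relative error.*

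*Proof.* We may assume $0\le x_0\le T-D$. Put $\ell=\lceil e^{x_0+D/2}\rceil$ and $M=\lfloor e^{x_0+D}/(4T)\rfloor$, so that $\ell\le M\le n$.

The space $\widetilde V(Z)$ has the orthonormal Takenaka–Malmquist basis

$$b_l(w)=\frac{\sqrt{1-z_l^2}}{1-z_lw}\prod_{i<l}\frac{w-z_i}{1-z_iw}.$$

Logarithmic differentiation gives $|b_l'|\le4Te^{x_0}|b_l|$ on the unit circle. By Parseval's identity, $\|(i\tilde u_i)\|\le4T^{3/2}e^{x_0}\|\tilde u\|$ for $\tilde u\in\widetilde V(Z)$. The entries with $i\ge\ell$ therefore have norm at most $4T^{3/2}e^{-D/2}\|\tilde u\|$. This proves the last assertion and shows that $u$ is concentrated on its first $\ell$ entries.

The vector $u'$ is obtained from an element $\pi$ of $V(\{1,\dots,1\})$ by multiplying by the factors

$$\frac{1-w}{1-z'w}=1-\frac{(1-z')w}{1-z'w},\qquad z'\in Z' .$$

On the first $M$ entries each factor differs from the identity by at most $(1-z')M\le1/(4T)$. Their product is lower triangular and within $1/3$ of the identity.

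Now $\pi_i$ is a polynomial in $i$ of degree less than $T$. By Markov's inequality for polynomials, $|\pi|$ is at least half its maximum over $[0,M-1]$ at no fewer than $M/(8T^2)$ integers of that interval. Hence the first $\ell$ entries of $u'$ have norm at most

$$CT\sqrt{\ell/M}\,\|u'\|\le CT^{3/2}e^{-D/4}\|u'\|.$$

Split the inner product at $\ell$ and use $T=e^L$, $D=L^2$. □

## 3. The structure of the best fit.

Define

$$G(Z)=\|\varepsilon\|^2-\|y-\Pi_Zy\|^2=\max_{u\in V(Z)-\bar f}\left\{2\langle\varepsilon,u\rangle-\|u\|^2\right\}.$$

Since $G(\bar Z)\ge0$, an optimal multiset has $G(Z)\ge0$.

A partition $Z=Z_0\cup Z_1\cup\dots\cup Z_s$ is *separated* if $Z_0\cup\bar Z,Z_1,\dots,Z_s$ are contained in chains which occupy intervals at mutual distance at least $D$. For $a\ge1$, the *gain* of $Z_a$ is $\|\Pi_{Z_a}\varepsilon\|^2$.

**LEMMA 3.1.** *For a separated partition with $|Z|\le m$, the quantities*

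$$G(Z)\qquad\text{and}\qquad G(Z_0)+\sum_{a\ge1}\|\Pi_{Z_a}\varepsilon\|^2\tag{3.1}$$

*differ negligibly whenever either is nonnegative. If $G(Z)\ge0$, then*

$$\Pi_Zy-\bar f=\sum_{a\ge0}u_a,\qquad \|u_a\|\le4T^{3/2},\tag{3.2}$$

*where $u_0\in V(Z_0)-\bar f$ and $u_a\in V(Z_a)$ for $a\ge1$.*

*Proof.* For vectors $u_a$ in these sets put $u=\sum u_a$ and $R^2=\sum\|u_a\|^2$. The two quantities are the maxima of $2\langle\varepsilon,u\rangle-\|u\|^2$ and of $2\langle\varepsilon,u\rangle-R^2$. Lemma 2.3 and (2.2) give

$$\big|\|u\|^2-R^2\big|\le Te^{-D/5}R^2,\qquad |\langle\varepsilon,u\rangle|\le T^{3/2}R .$$

If either expression is nonnegative then $R\le4T^{3/2}$, and their difference is negligible. □

**LEMMA 3.2.** *Suppose that $g\in V(Z)$, $|Z|\le p$ and $\|g-\bar f\|^2=o(n)$. Then $|Z|=p$ for large $n$, and the rates and amplitudes of $g$ converge to those of $\bar f$.*

*Proof.* Assume $p\ge1$ and let $q=\lfloor n/(2p)\rfloor$. For some $i<q$, the $2p$ entries $g_{i+lq}$, $0\le l<2p$, differ from those of $\bar f$ by $o(1)$. They satisfy the recurrence with characteristic polynomial $\prod_{z\in Z}(\lambda-z^q)$.

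The $p\times p$ Hankel matrix formed from these entries of $\bar f$ has a uniformly bounded inverse, by its Vandermonde factorization. The same is then true for $g$. This excludes a recurrence of order less than $p$, and it shows that the recurrence coefficients converge to the true ones. Hence the rates converge. The amplitudes follow because $\Phi^T\Phi/n$ has a nonsingular limit. □

Given an optimal $Z$, adjoin $\bar Z$ and the nodes $0,1$ as markers, and split the result into maximal chains. Let $Z_0$ be the part of $Z$ in the chain containing $\bar Z$ and $1$. The other nonempty parts $Z_1,\dots,Z_s$ are the *surplus groups*. This partition is separated. The markers $0$ and $1$ lie in different chains because $mD=o(T)$.

**LEMMA 3.3.** *Fix $0<\delta<\kappa/4$. W.h.p. the following statements hold for every optimal $Z$.*

1. *There are at least $m+1$ spare nodes, each with gain at least $2(\kappa-\delta)L$. They are at least $3D$ apart and more than $D$ from $Z$ and from the markers.*
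2. *The group $Z_0$ has $p$ nodes. All surplus positions lie in $(D,T-D)$.*
3. *A surplus group of $j$ nodes has gain at least $2j(\kappa-\delta)L-1$, and $j\le2/\kappa$. If $\kappa-\delta>1/2$, then $j=1$.*
4. *At least $(1-\delta)k$ surplus groups are single nodes with gain at most $2(\kappa+\delta)L$.*

*Proof.* Take nodes at positions $0,3D,6D,\dots$. By Lemma 2.3 their normalized columns have a Gram matrix negligibly different from $I$. Their inner products with $\varepsilon$ thus differ negligibly, w.h.p., from independent standard normal variables. The number with square at least $2(\kappa-\delta)L$ is therefore $T^{\gamma+\delta+o(1)}$ w.h.p. Each node of $Z$ and each marker excludes at most one of them, and $m=T^{\gamma+o(1)}$. This proves statement 1.

By Lemma 3.1, no exchange of nodes which leaves a separated partition can increase the sum in (3.1) by more than a negligible amount.

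Lemma 3.2 and (3.2) give $|Z_0|\ge p$. If $|Z_0|=p+j$ with $j\ge1$, then (2.3) gives $G(Z_0)=O(jh^2)=o(jL)$. Replacing $Z_0$ by $\bar Z$ and $j$ spare nodes would improve the fit. For the same reason the chain containing the marker $0$ has no node of $Z$. This proves statement 2.

Replacing a surplus group by $j$ spare nodes gives the lower bound in statement 3. Comparison with (2.2) gives $j\le(1+o(1))/(\kappa-\delta)$, and the rest of that statement follows.

A group with gain greater than $2(\kappa+\delta)L$ meets a cell for which $\Xi_c>\sqrt{2(\kappa+\delta/2)L}$. By Lemma 2.2 the expected number of such cells is $O(T^{\gamma-\delta/2})=o(k)$. Different groups meet different cells, so w.h.p. these groups contain at most $\delta k$ nodes altogether. Every other group is a single node, by statement 3 and the inequality $2(\kappa-\delta)>\kappa+\delta$. □

The nodes in statement 4 will be called *cheap*. Let $\theta$ denote the $2p$ parameters of a $p$-term sum $f(t,\theta)$, with the rates in increasing order. Put

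$$\mathcal I=\int_0^1\nabla_\theta f(t,\bar\theta)\,\nabla_\theta f(t,\bar\theta)^T\,dt .$$

This matrix is positive definite because the true rates are distinct and the true amplitudes are nonzero.

**THEOREM 3.4.** *Assume (1.1)–(1.3).*

*(a) If $\gamma<1/2$, then w.h.p. (1.2) has a solution, and it is unique up to the order of its terms.*

*(b) The $k$ largest rates in the best fit tend to infinity in probability. If $p\ge1$, the parameters $\hat\theta$ of the other $p$ terms satisfy*

$$\sqrt n\,(\hat\theta-\bar\theta)\Rightarrow N(0,\sigma^2\mathcal I^{-1}).$$

*(c) In probability, $(S_p-S_m)/(2\sigma^2k\log\log n)\to1-\gamma$.*

*Proof.* Lemmas 3.2 and 3.3 show that $\hat\theta\to\bar\theta$ in probability. They also show that w.h.p. all optimal nodes lie in $(0,1)$ and each surplus rate satisfies $\beta\ge n(1-z)\ge e^D/4$.

If $\gamma<1/2$, choose $\delta$ with $\kappa-\delta>1/2$. All nodes are then distinct, so the infimum is attained. The best fit is unique, and it has only one representation because any $2m$ distinct columns are independent. This proves (a).

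Let $J(\theta)$ be the Jacobian of the sampled $p$-term sum. Varying $\theta$ with the surplus terms held fixed gives

$$J(\hat\theta)^T\Big(\varepsilon-u_0-\sum_{a\ge1}u_a\Big)=0 .$$

The columns of $J(\hat\theta)$ lie in $V(Z_0\cup Z_0)$ and have norm $O(\sqrt n)$. By Lemma 2.3 and (3.2), the surplus terms contribute $o(\sqrt n)$. Also

$$J(\hat\theta)^Tu_0=n(\mathcal I+o_P(1))(\hat\theta-\bar\theta).$$

The largest partial sum of the errors is $O_P(\sqrt n)$, so summation by parts gives $(J(\hat\theta)-J(\bar\theta))^T\varepsilon=o_P(\sqrt n)$. Hence

$$\sqrt n(\hat\theta-\bar\theta)=\mathcal I^{-1}n^{-1/2}J(\bar\theta)^T\varepsilon+o_P(1),$$

and (b) follows.

Taylor expansion and the same summation by parts now give

$$2\langle\varepsilon,u_0\rangle-\|u_0\|^2=\|\Pi_{\bar Z\cup\bar Z}\varepsilon\|^2+o_P(1).$$

By the proof of Lemma 3.1, the left side differs negligibly from $G(Z_0)$. The same expansion holds for the best $p$-term fit, since Lemmas 3.1 and 3.2 put all its nodes in $Z_0$. Subtraction gives

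$$S_p-S_m=\sum_{a\ge1}\|\Pi_{Z_a}\varepsilon\|^2+o_P(1).\tag{3.3}$$

By Lemma 3.3 and (2.2), the sum is $2kL(\kappa+O(\delta))$ w.h.p. Since $\delta$ is arbitrary, (c) follows. □

## 4. Rate estimation for overfitted problems.

Consider a solution with residual $r$, and put $P=I-\Pi_Z$. Let $K$ have columns $\alpha_jP\phi'(\beta_j)$, and let

$$B=\operatorname{diag}\big(\alpha_j\langle r,\phi''(\beta_j)\rangle\big).$$

By Remark 2.1, $\langle r,\phi'(\beta_j)\rangle=0$. The Hessian of half the sum of squares therefore differs from its Gauss-Newton approximation only by the block $-B$ in the rate variables. Eliminating the amplitudes gives the reduced Hessian $K^TK-B$.

The part of the RGN Jacobian omitted by Kaufman has columns proportional to $\langle r,\phi'(\beta_j)\rangle$, so it vanishes at the solution. Both variable projection iterations thus have derivative

$$W=(K^TK)^{-1}B.$$

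The derivative of the full Gauss-Newton iteration has the same eigenvalues together with $m$ zeros; compare [17]. These eigenvalues are real. They are the eigenvalues of

$$\mathcal G^{-1}\operatorname{diag}\big(\langle r,\phi''(\beta_j)\rangle/\alpha_j\big),\qquad \mathcal G_{jl}=\langle P\phi'(\beta_j),P\phi'(\beta_l)\rangle .\tag{4.1}$$

Since $r$ is orthogonal to each column and its first derivative, rescaling or reparametrizing a column changes (4.1) only by a similarity.

For the surplus columns the convenient parametrization is

$$z=\tanh\tau,\qquad \psi(\tau)=\sqrt{1-z^2}\,(z^i)_{i\ge0}\in\ell^2 .$$

Then

$$\langle\psi(\tau),\psi(\tau+s)\rangle=\operatorname{sech}s=1-\tfrac12s^2+\tfrac5{24}s^4-\cdots.$$

It follows that $\psi$, $\psi'$ and $\chi=(\psi''+\psi)/2$ are orthonormal. Extend $\varepsilon$ to an infinite independent sequence and define

$$X(\tau)=\sum_i\varepsilon_i\psi_i(\tau),\qquad Y(\tau)=\sum_i\varepsilon_i\chi_i(\tau)=\tfrac12\big(X''(\tau)+X(\tau)\big).$$

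The process $X$ is the stationary Gaussian process familiar from random polynomials [6]. At each $\tau$, the variables $X,X',Y$ are independent and standard normal.

Let $\mathcal J$ be the interval of $\tau$ corresponding to positions in $(D,T-D)$. On it $\tau=x/2+O(1)$ and $z\le1-e^D/(4n)$. For $i\ge n$, the entries of $\psi$ and its first three derivatives are at most $Ci^3z^{i-3}$. Summing this bound against $|\varepsilon_i|$ shows that w.h.p. truncation changes $X$ and these derivatives negligibly, uniformly on $\mathcal J$. Applying (2.2) to repeated nodes now gives

$$X^2+Y^2\le(2+o(1))L,\qquad |X^{(i)}|\le C\sqrt L\quad(0\le i\le3)\qquad\text{on }\mathcal J .\tag{4.2}$$

**LEMMA 4.1.** *Let $\gamma<1/2$, and let $\tau_1,\dots,\tau_k$ correspond to the surplus nodes. W.h.p. each $X'(\tau_j)$ is negligible and, up to negligible errors, the eigenvalues of $W$ are $p$ zeros and the numbers*

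$$2Y(\tau_j)/X(\tau_j),\qquad j=1,\dots,k .$$

*Proof.* Use the truncated $\psi(\tau_j)$ for the surplus columns, with amplitudes $a_j$, and use $n^{-1/2}\phi(\beta_j)$ for the other columns. The residual is $r=\varepsilon-\sum u_a$. By Lemma 2.3 and (3.2), up to negligible errors,

$$\langle r,\psi(\tau_j)\rangle=X(\tau_j)-a_j,\qquad \langle r,\psi'(\tau_j)\rangle=X'(\tau_j),\qquad \langle r,\psi''(\tau_j)\rangle=X''(\tau_j)+a_j .$$

The first two inner products vanish, and $|X(\tau_j)|$ is of order $\sqrt L$ by Lemma 3.3. The surplus diagonal entries in (4.1) are therefore $2Y(\tau_j)/X(\tau_j)$, up to negligible errors. The other diagonal entries are $O(T^{5/2}n^{-1/2})$, which is negligible.

The matrix $\mathcal G$ is a Schur complement in the Gram matrix of the columns and their first derivatives. By Lemma 2.3 it is block diagonal up to a negligible error. Its surplus block is the identity, and its other block has a positive definite limit. Apply the perturbation bound for symmetric eigenvalues to the symmetrized form of (4.1). □

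A lower bound for $\varpi$ requires a scale at which the noise has a prescribed shape. The vectors $\psi(s)$ span a dense subspace of $\ell^2$, so there is a unitary operator $U_\tau$ with $U_\tau\psi(s)=\psi(s+\tau)$ for all $s$. It carries each $\widetilde V(Z)$ to the space whose nodes are translated by $\tau$ in this parametrization.

Let $e_0,e_1,\dots$ be the coordinate vectors. Then $\psi(0)=e_0$ and $\chi(0)=e_2$, and $e_0,\dots,e_3$ span $\widetilde V(\{0,0,0,0\})$.

**LEMMA 4.2.** *Fix a unit vector $v\in\operatorname{span}(e_0,\dots,e_3)$, a number $\delta\in(0,1)$ and an integer $j_0$. W.h.p. there is a node $z_*=\tanh\tau_*$, with position in $[T/3,2T/3]$, such that the truncation $v_*$ of $U_{\tau_*}v$ satisfies*

$$\big\|\Pi_Z\big(\varepsilon/\sqrt{2L}-v_*\big)\big\|\le\delta\tag{4.3}$$

*whenever $|Z|\le j_0$ and $Z\cup\{z_*\}$ is a chain.*

*Proof.* Take a grid of spacing $3D$ in $[T/3,2T/3]$. Let $v_l$ be the corresponding translates of $v$, truncated and normalized, and put $\xi_l=\langle\varepsilon,v_l\rangle$. By Lemma 2.3 the Gram matrix of the $v_l$ is negligibly different from $I$. Hence $\max_l\xi_l=(1+o_P(1))\sqrt{2L}$.

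Let $\Xi_l'$ be the variable of Lemma 2.2 for the cell of the $l$th grid point and the vector $\varepsilon-\xi_lv_l$. It is independent of $\xi_l$. Thus

$$\Pr\Big(\xi_l\ge\sqrt{(2-\delta^2/2)L}\ \text{ and }\ \Xi_l'>\delta\sqrt L\ \text{ for some }l\Big)\le T\cdot T^{-1+\delta^2/4}\cdot T^{-\delta^2/2}\to0 .$$

At the grid point maximizing $\xi_l$, the left side of (4.3) is therefore at most $\delta/\sqrt2+o_P(1)$. □

**THEOREM 4.3.** *Assume (1.1)–(1.3) with $\gamma<1/2$. The common multiplier of the full-step Gauss-Newton, RGN and Kaufman iterations at the solution satisfies*

$$\varpi\to2\sqrt{\gamma/(1-\gamma)}\quad\text{in probability.}$$

*W.h.p. the solution is attractive if $\gamma<1/5$. If $1/5<\gamma<1/2$, then w.h.p. it is unstable, with an eigenvalue less than $-1$.*

*Proof.* Lemma 3.3 gives $X(\tau_j)^2\ge2(\kappa-\delta-o(1))L$. By (4.2), $Y(\tau_j)^2\le2(\gamma+\delta+o(1))L$. Lemma 4.1 then gives the upper bound, since $\delta$ is arbitrary. This settles the case $\gamma=0$.

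Let $\gamma>0$. Choose $a,b>0$ with $a^2+b^2=1$ and $a^2>\kappa$. Then $a>b$. Apply Lemma 4.2 with $v=ae_0-be_2$, $j_0=3$ and $\delta$ small. Here

$$0<\langle v,\psi(s)\rangle=(a-b\tanh^2s)\operatorname{sech}s\le a\operatorname{sech}s .$$

A node within distance $D$ of $z_*$ consequently has gain at most

$$2L\{a^2\operatorname{sech}^2(\tau-\tau_*)+O(\delta)\},$$

while $z_*$ itself has gain $2L\{a^2+O(\delta)\}$.

Some optimal node lies within $D$ of $z_*$. Otherwise replacing a cheap node by $z_*$ would improve the fit, because $a^2>\kappa$. By the lower bound on gains, any such node has $\tau-\tau_*=O(1)$. Since surplus nodes are more than $D$ apart, there is exactly one, say $\tau_j$.

Replacing this node by $z_*$ cannot improve the fit, so $\tau_j-\tau_*=O(\sqrt\delta)$. Applying (4.3) to the node repeated three times gives

$$X(\tau_j)=\sqrt{2L}\,\big(a+O(\sqrt\delta)\big),\qquad Y(\tau_j)=\sqrt{2L}\,\big(-b+O(\sqrt\delta)\big).$$

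Hence w.h.p. $W$ has an eigenvalue $-2b/a+O(\sqrt\delta)$. Let $\delta\to0$ and then $a^2\downarrow\kappa$. □

## 5. Loss of the solution.

When $\gamma>1/2$ it pays to spend two nodes on a single feature of the noise. The next lemma gives a feature which two distinct real nodes cannot fit optimally.

**LEMMA 5.1.** *Let $v=e_1-\eta e_3$, where $\eta>0$ is sufficiently small. Let $Z$ consist of two nodes in $(-1,1)$, and let $g$ be the projection of $v$ onto $\widetilde V(Z)$. If $\|v-g\|\le2\eta$, then the projection of $v-g$ onto $\widetilde V(Z\cup Z)$ has norm at least $\eta/2$.*

*Proof.* Write the denominator in (2.1) as $Q(w)=1-c_1w+c_2w^2$. Then $|c_2|\le1$, and $c_2\le c_1^2/4$ because the nodes are real. The entries of $g$ satisfy

$$g_2=c_1g_1-c_2g_0,\qquad g_3=c_1g_2-c_2g_1 .$$

By hypothesis $g_1=1+O(\eta)$ and $g_0,g_2,g_3=O(\eta)$. These equations give first $c_1=O(\eta)$ and then $c_2=O(\eta)$.

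The inequality $c_2\le c_1^2/4$ now gives $g_3\ge-O(\eta^2)$, so $(v-g)_3\le-\eta+O(\eta^2)$. The sequence generated by $w^3/Q(w)^2$ lies in $\widetilde V(Z\cup Z)$ and equals $e_3+O(\eta)$ in $\ell^2$. Its inner product with $v-g$ is at most $-\eta+O(\eta^2)$. □

**THEOREM 5.2.** *Assume (1.1)–(1.3) with $1/2<\gamma<1$. Then w.h.p. (1.2) has no solution, every optimal multiset has a repeated node, and $\|\alpha\|\to\infty$ along every minimizing sequence.*

*Proof.* Here $\kappa<1/2$. Fix $\eta$ as in Lemma 5.1 with $\eta^2<\min(\kappa,1-2\kappa,1/4)$. Apply Lemma 4.2 to $v/\|v\|$, with $j_0=\lceil4/\kappa\rceil$ and with $\delta$ sufficiently small in terms of $\eta$ and $\kappa$.

Let $Z$ be optimal and adjoin $z_*$ as a further marker. Let $Z_*$ be the part of $Z$ in its chain, and put $j=|Z_*|$. The new marker joins at most two surplus groups, so $j\le4/\kappa$. It excludes at most one spare node.

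Measure gains in units of $2L$. By (4.3), the gain of $Z_*$ is $\|\Pi_{Z_*}v_*\|^2+O(\delta)$, and that of the double node $\{z_*,z_*\}$ is at least $1-\eta^2-O(\delta)$. A single node in this chain has gain at most $1/4+O(\delta)$, since

$$|\langle v,\psi(s)\rangle|\le|\tanh s|\operatorname{sech}s\le\tfrac12 .$$

Replace $Z_*$ by the double node. Keep the total number of nodes fixed by removing cheap nodes or adding spare nodes. Enough cheap nodes are available because $k\to\infty$. Up to $O(\delta)$, the sum in (3.1) increases by at least

$$\begin{cases}1-\eta^2-2\kappa,&j=0,\\ \tfrac34-\eta^2-\kappa,&j=1,\\ \kappa-\eta^2,&j\ge3.\end{cases}$$

Each of these numbers is positive. Thus $j=2$, and the same replacement shows that

$$\|\Pi_{Z_*}v_*\|^2\ge1-\eta^2-O(\delta).$$

Translate by $-\tau_*$ and apply Lemma 5.1. Truncation errors are negligible by Lemma 2.3, so

$$\|(\Pi_{Z_*\cup Z_*}-\Pi_{Z_*})v_*\|\ge\eta/3 .\tag{5.1}$$

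Suppose now that $Z$ comes from a solution. By Remark 2.1 the residual $\varepsilon-\sum u_a$ is orthogonal to $V(Z_*\cup Z_*)$. The term belonging to $Z_*$ lies in $V(Z_*)$. The other terms have negligible projections onto $V(Z_*\cup Z_*)$, by Lemma 2.3 and (3.2). Hence $(\Pi_{Z_*\cup Z_*}-\Pi_{Z_*})\varepsilon$ is negligible. By (4.3), the left side of (5.1) is at most $\delta+o(1)$, a contradiction.

There is therefore no solution. All optimal nodes lie in $(0,1)$, so each optimal multiset must have a repeated node. Finally, the nodes of a minimizing sequence accumulate only at optimal multisets. A subsequence with bounded amplitudes would thus have a limit point solving (1.2). □

## 6. Discussion.

The asymptotic behaviour under (1.1)–(1.3) is summarized in Table 6.1.

TABLE 6.1. *Behaviour with high probability for $k=(\log n)^{\gamma+o(1)}$ surplus terms.*

| Exponent | Least squares solution | Full-step iterations near the solution |
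|---|---|---|
| $\gamma=0$ | exists | converge, with multiplier tending to $0$ |
| $0<\gamma<1/5$ | exists | converge, with limiting multiplier in $(0,1)$ |
| $1/5<\gamma<1/2$ | exists | unstable |
| $1/2<\gamma<1$ | does not exist | not applicable |

The two thresholds have a common explanation. The noise offers about $\log n$ nearly independent time scales. A bounded number of columns can capture an energy of at most about $2L$ at any one of them, and a surplus term is worth placing where it gains $2(1-\gamma)L$. This leaves up to $2\gamma L$ for the direction of curvature at a selected scale. The curve of normalized exponentials has geodesic curvature $2$ on the unit sphere, which gives the formula for $\varpi$. Two terms can profitably share a scale once $2(1-\gamma)<1$, and their rates can then coalesce.

Theorem 3.4(b) may be contrasted with the slow rates known for overfitted mixtures on compact parameter sets [5]. Here the rates are unbounded, and a surplus term gains more by fitting noise near $t=0$ than by splitting a true term. The statement concerns a fixed signal and is not a minimax claim. It remains valid when (1.2) has no solution. In that regime the extended variable projection functional still has a minimum, and the slow terms of its best fit are still efficient. This gives a setting in which the bounded answer anticipated in [16] has a precise statistical meaning.

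The multiplier describes behaviour near the global solution, and nothing is proved here about reaching that solution from a distant start. The asymptotic scale is $\log\log n$, so the formulas should not be read as accurate predictions for moderate samples. Stability at $\gamma=1/5$ is left open, as is existence at $\gamma=1/2$ and for $\gamma\ge1$. Complex rates, other sampling schemes, and the Gaussian peaks in the example of [16] would each need a separate analysis.

## Appendix.

For fixed $k$ the surplus terms correspond to the $k$ highest peaks of $|X|$. To each critical point $\tau\in\mathcal J$ of $X$ attach the triple

$$\big(2\tau/T,\ \xi,\ Y(\tau)\operatorname{sgn}X(\tau)\big),\qquad \xi=\tfrac12X(\tau)^2-\log\frac{T}{2\pi}.$$

We use the weighted Rice formula [1, Chapter 6]. It applies to a smooth Gaussian process on a set of tuples $(\tau_1,\dots,\tau_\nu)$ where the vector of derivatives $X'(\tau_a)$ is nondegenerate. The expected number of critical tuples at which a given event occurs is the integral of the density of this vector at zero, multiplied by the conditional expectation of $\prod_a|X''(\tau_a)|$ on that event.

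**LEMMA A.1.** *For every $A>0$, the triples with $\xi\ge-A$ converge in distribution to a Poisson process on $[0,1]\times[-A,\infty)\times\mathbb R$ with intensity*

$$ds\,e^{-\xi}d\xi\,(2\pi)^{-1/2}e^{-y^2/2}dy .$$

*Proof.* Call these critical points *high*. Call a high point *isolated* if there is no other within distance $D$ in $\tau$.

At a single point, $X,X',Y$ are independent and $X''=2Y-X$. Counting both signs of $X$, the Rice intensity on bounded sets of marks $(\xi,y)$ is

$$(1+o(1))\frac2T\,d\tau\,e^{-\xi}d\xi\,(2\pi)^{-1/2}e^{-y^2/2}dy .$$

The same formula shows that the expected number of high points with marks outside a large bounded set is uniformly small.

Now take $\nu$ points at mutual distance greater than $D$, with bounded marks. The joint covariance of their triples $(X,X',Y)$ is $I+O(e^{-D})$. The values involved are $O(\sqrt L)$, so the Rice intensity is asymptotic to the product of the one-point intensities. Tuples with two points closer than $3D$ form a vanishing fraction of the domain.

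For the other tuples, condition on the triples. Gaussian regression gives

$$X(s)=X(\tau_a)\operatorname{sech}(s-\tau_a)+o_P(\sqrt L)\qquad(|s-\tau_a|\le D)$$

in the $C^2$ norm. Indeed, the regression residual has the law of $X$ minus a term of size $O_P(1)$. By stationarity and Gaussian concentration, the $C^2$ norm of $X$ on an interval of length $2D$ is $O_P(\sqrt{\log D})$.

Another high point in this range would have to lie within $o(1)$ of $\tau_a$, where $X''$ has constant sign. Thus the conditional probability that all $\nu$ points are isolated tends to one. The factorial moments of the isolated points therefore converge to those of the stated Poisson process. The case $\nu=1$ shows that w.h.p. there are no other high points. □

**THEOREM A.2.** *Assume (1.1), and let $m=p+k$ with $k\ge1$ fixed. Let $\Gamma_1<\Gamma_2<\cdots$ be the points of a unit rate Poisson process on $(0,\infty)$, and let $N_1,\dots,N_k$ be independent standard normal variables. Then*

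$$\frac{S_p-S_m}{\sigma^2}-2k\log\frac{\log n}{2\pi}\ \Rightarrow\ -2\sum_{j=1}^k\log\Gamma_j,$$

$$\sqrt{\tfrac12\log\log n}\ \varpi\ \Rightarrow\ \max_{j\le k}|N_j| .$$

*For the surplus rates, the ordered values of $\log\beta_j/\log n$ converge in distribution to the order statistics of $k$ independent uniform variables on $[0,1]$.*

*Proof.* By Lemma A.1, the $k$ highest peaks of $|X|$ in $\mathcal J$ are w.h.p. more than $D$ from each other and from the ends of $\mathcal J$. The values of $X$ at those ends are $O_P(1)$.

By Lemma 3.1, $\sum_jX(\tau_j)^2$ is at least the sum of the squares of these $k$ peak values, up to a negligible error. Each term is at most the square of the highest peak value. Hence every surplus node satisfies $X(\tau_j)^2=2L+O_P(1)$.

Now (4.2) gives $Y(\tau_j)=o_P(\sqrt L)$, so $|X''(\tau_j)|\sim\sqrt{2L}$. Since $X'(\tau_j)$ is negligible and $|X'''|\le C\sqrt L$, there is a critical point at negligible distance from each $\tau_j$. These $k$ critical points are distinct. The limiting heights have no ties, so comparison of the sums shows that w.h.p. they are the $k$ highest peaks.

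The $k$ largest values of $\xi$ in the limit process are $-\log\Gamma_1,\dots,-\log\Gamma_k$. Their other coordinates are independent uniform and standard normal variables. The first assertion follows from (3.3), and the second from Lemma 4.1. The last follows from $\log\beta_j=\log n-2\tau_j+O(1)$. □

## REFERENCES

[1] J.-M. AZAÏS AND M. WSCHEBOR, *Level Sets and Extrema of Random Processes and Fields*, Wiley, Hoboken, 2009.

[2] P. BICKEL AND H. CHERNOFF, *Asymptotic distribution of the likelihood ratio statistic in a prototypical non regular problem*, in Statistics and Probability: A Raghu Raj Bahadur Festschrift, Wiley Eastern, New Delhi, 1993, pp. 83–96.

[3] S. BOUCHERON, G. LUGOSI, AND P. MASSART, *Concentration Inequalities*, Oxford University Press, Oxford, 2013.

[4] D. BRAESS, *Nonlinear Approximation Theory*, Springer, Berlin, 1986.

[5] J. CHEN, *Optimal rate of convergence for finite mixture models*, Ann. Statist., 23 (1995), pp. 221–233.

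[6] A. DEMBO, B. POONEN, Q.-M. SHAO, AND O. ZEITOUNI, *Random polynomials having few or no real zeros*, J. Amer. Math. Soc., 15 (2002), pp. 857–892.

[7] K. FUKUMIZU, *Likelihood ratio of unidentifiable models and multilayer neural networks*, Ann. Statist., 31 (2003), pp. 833–851.

[8] G. GOLUB AND V. PEREYRA, *The differentiation of pseudo-inverses and nonlinear least squares problems whose variables separate*, SIAM J. Numer. Anal., 10 (1973), pp. 413–432.

[9] J. HARTIGAN, *A failure of likelihood asymptotics for normal mixtures*, in Proceedings of the Berkeley Conference in Honor of Jerzy Neyman and Jack Kiefer, Vol. II, Wadsworth, 1985, pp. 807–810.

[10] M. KALRA, M. FERREIRA DA COSTA, AND K. LEE, *Characterization of the basin of convexity for multi-snapshot spike deconvolution via variable projection*, arXiv:2607.09593, 2026.

[11] L. KAUFMAN, *A variable projection method for solving separable nonlinear least squares problems*, BIT, 15 (1975), pp. 49–57.

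[12] M. KLIGER AND J. FRANCOS, *Strong consistency of the over- and underdetermined LSE of 2-D exponentials in white noise*, IEEE Trans. Inform. Theory, 51 (2005), pp. 3314–3321.

[13] X. LIU, C. PASARICA, AND Y. SHAO, *Testing homogeneity in gamma mixture models*, Scand. J. Statist., 30 (2003), pp. 227–239.

[14] X. LIU AND Y. SHAO, *Asymptotics for the likelihood ratio test in a two-component normal mixture model*, J. Statist. Plann. Inference, 123 (2004), pp. 61–81.

[15] S. MICHELENA, M. FERREIRA DA COSTA, AND J. PICHERAL, *Local geometry of least squares for unmixing signals with parameter-dependent dictionaries*, arXiv:2605.00585, 2026.

[16] M. OSBORNE, *Separable least squares, variable projection, and the Gauss-Newton algorithm*, Electron. Trans. Numer. Anal., 28 (2007), pp. 1–15.

[17] A. RUHE AND P. WEDIN, *Algorithms for separable nonlinear least squares problems*, SIAM Rev., 22 (1980), pp. 318–337.

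[18] J. VARAH, *On fitting exponentials by nonlinear least squares*, SIAM J. Sci. Statist. Comput., 6 (1985), pp. 30–44.
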